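# Proper and Robust Learning of Multi-Index Models: Log-Concave Marginals and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proper agnostic learning of predictors that depend on $k$ linear functions of a $d$-dimensional input, with or without test-time attacks. Under Gaussian inputs, functions of $k$ halfspaces can be properly learned to error $\mathrm{OPT}+\epsilon$ in time $d^{\mathrm{poly}(k/\epsilon)}$. Under general log-concave inputs, efficient proper learning was open, and the known improper learners have an exponent that is at least exponential in $1/\epsilon$. We give a proper learner that runs in time $d^{\mathrm{poly}(k/\epsilon)}$ under every log-concave marginal. The same method minimizes the adversarial risk of intersections of halfspaces, and of networks with $k$ first-layer units, for attacks in general norms. The learner tests its own distributional assumptions, so its guarantee holds for any data that it accepts. All of these results follow from one structural theorem, which needs only a Poincaré inequality: one can compute a short list of matrices such that any linear representation of the data behaves like a listed one plus independent Gaussian noise.

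## 1 Introduction

Many predictors see their input only through a few linear functions. Examples include intersections of halfspaces and neural networks with a narrow first layer. Fitting such a *multi-index model* to noisy labels is a non-convex problem. Adversarial training (Madry et al., 2018) asks for more, since the fitted model must also withstand small perturbations of the test input.

For Gaussian inputs and no attacker, the problem was recently solved. Tikhonov and Vasilyan (2026) learn functions of $k$ halfspaces to error $\mathrm{OPT}+\epsilon$ in time $d^{\mathrm{poly}(k/\epsilon)}$. Their learner is *proper*: its output belongs to the class.

For general log-concave inputs, two gaps remain. First, Lange and Vasilyan (2025) note that no proper learner with running time $2^{o(d)}$ is known, even for one halfspace and subgaussian log-concave inputs, and they leave the question open. Second, the improper learners of Kalai et al. (2008) and Kane et al. (2013) use polynomials whose degree is at least exponential in $1/\epsilon$.

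In this paper we close both gaps for all $k$, and we allow an attacker.

### 1.1 Summary of main contributions

– **Functions of halfspaces.** Theorem 4.4 gives a proper learner with error $\mathrm{OPT}+\epsilon$ and running time $d^{\mathrm{poly}(k/\epsilon)}$ under every log-concave marginal. To our knowledge, this running time is new even for improper learning. Statistical query algorithms need an exponent polynomial in both $1/\epsilon$ (Diakonikolas et al., 2021b) and $k$ (Blum et al., 1994, applied to parities), already for Gaussian inputs.

– **Attacks in general norms.** Theorem 4.1 handles any bounded loss, any bounded convex constraint on the weights, and any attack norm. It gives adversarial risk $\mathrm{OPT}+\epsilon$ for Lipschitz networks (Corollary 4.3) and for intersections of halfspaces (Theorem 4.4). These guarantees appear to be new even for Gaussian inputs.

– **Testable assumptions.** Our learners may reject their data. They accept every marginal that meets their assumptions. For an arbitrary distribution, they are unlikely to accept and return a poor predictor.

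– **A Gaussian proxy.** Theorem 3.1 is the structural result behind the others. It assumes a Poincaré inequality and does not use log-concavity.

### 1.2 Related Work

Polynomial regression is the standard route to error $\mathrm{OPT}+\epsilon$. Exponential tails are a real obstacle for it: under the Laplace law, Lipschitz functions are in general approximated only at a rate logarithmic in the degree (Bizeul and Klartag, 2025). Faster algorithms exist under log-concave marginals if one accepts a multiple of $\mathrm{OPT}$; see Awasthi et al. (2017), Zheng (2026) and Diakonikolas et al. (2026).

For robust halfspaces under log-concave marginals, Zou et al. (2021) obtain $\ell_\infty$-robust error $O(d^{1/4}\mathrm{OPT})$ under additional conditions. Lange and Vasilyan (2025) and Lange et al. (2026) learn improper classifiers with small Euclidean boundary volume, under subgaussian log-concave and Gaussian marginals respectively.

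Testable learning is due to Rubinfeld and Vasilyan (2023). Gollakota et al. (2023a) reach $\mathrm{OPT}+\epsilon$ improperly, for a fixed target marginal with strictly subexponential tails. Gollakota et al. (2023b) accept a whole family of marginals, with error $O(\mathrm{OPT})+\epsilon$ for one halfspace.

The works closest to ours are Diakonikolas et al. (2021a) and Tikhonov and Vasilyan (2026). They find a subspace that carries the signal, and absorb the remaining Gaussian coordinates into the intercept. We use the same absorption step. Outside the Gaussian case, however, orthogonal coordinates need not be independent, and supplying this independence is our main task.

We also borrow the following techniques:

- iterated Poincaré inequalities (Kothari et al., 2018; Götze and Sambale, 2019), and Appell polynomials as in Balasubramanian and Kasiviswanathan (2026);
- random tensor contractions analyzed by matrix concentration (Ma et al., 2016);
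- moments conditioned on cells of the current representation (Diakonikolas et al., 2025);
- the potential argument of weak regularity (Frieze and Kannan, 1999);
- handling a general attack norm by a convex step that trades Euclidean distance against the dual norm, as Scetbon and Dohmatob (2023) do for linear regression.

### 1.3 Outline

Section 2 sets up the problem. Section 3 states the structural theorem, and Section 4 derives the learners from it. Section 5 describes the algorithm behind the structural theorem. Complete proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a symmetric tensor $T$ of order $j$, the contraction with vectors $h_1,\dots,h_i$ is $T[h_1,\dots,h_i]$. We write $T[u^i]$ when all of them equal $u$. Let $\|T\|_\flat$ be the largest operator norm of $T$ viewed as a $d^s\times d^{j-s}$ matrix, over $1\le s\le j-1$. Thus $\|T\|_\flat\le|T|$.

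Throughout, $d\ge2$, $P,R\ge1$ and $\epsilon,\gamma\in(0,1)$. We count operations on real numbers. Gaussian sampling, singular value decompositions, and convex programs over the given constraint and attack sets are treated as primitives.

### 2.1 Problem Setup

We observe i.i.d. samples from a distribution $\mathcal D$ of pairs $(x,y)\in\mathbb R^d\times\{1,\dots,q\}$. Nothing is assumed about the labels. The marginal of $x$ is unknown. We call it **$P$-admissible** if
$$\mathbb E[xx^\top]\preceq PI\qquad\text{and}\qquad \mathrm{Var}f(x)\le P\,\mathbb E|\nabla f(x)|^2\ \text{ for all locally Lipschitz }f.$$

The following recent theorem resolves the Kannan–Lovász–Simonovits conjecture.

**Fact 2.1** (Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026). *There is an absolute constant $C_{\rm KLS}$ such that every log-concave law satisfies $\mathrm{Var}f\le C_{\rm KLS}\|\mathrm{Cov}(x)\|_{op}\,\mathbb E|\nabla f|^2$.*

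We use this only in Theorem 4.4, to show that log-concave marginals are accepted. The earlier bound $O(\log d)$ of Klartag (2023) would give quasi-polynomial time there.

A **tester-learner** for a family of marginals either rejects or returns a predictor, and satisfies two conditions:

- *Completeness.* If the marginal is in the family, it rejects with probability at most $\epsilon$.
- *Soundness.* For every $\mathcal D$, the probability that it returns a predictor violating the stated guarantee is at most $\epsilon$.

### 2.2 Adversarial Risk

A model has the form $x\mapsto F(Wx+b)$, with $W\in\mathbb R^{k\times d}$ and $b\in\mathbb R^k$. The weights lie in a compact convex set $K\subset\{|W|\le R\}$. We merge the link $F$ and the loss into one Borel function $\ell(z,y)\in[0,1]$, where $z\in\mathbb R^k$.

The attacker chooses a perturbation from a compact convex symmetric set $B$, such as the ball of any norm. The case $B=\{0\}$ is ordinary learning. Put
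$$\|w\|_\star:=\max_{\delta\in B}w\cdot\delta,\qquad r:=\max_{\delta\in B}|\delta|.$$
For example, an $\ell_\infty$ attack of size $1/\sqrt d$ has $r=1$.

**Definition 2.2.** The adversarial risk with tolerance $\gamma$ is
$$\mathcal R_\gamma(\ell,W,b):=\mathbb E\sup_{\delta\in B,\ |\zeta|\le\gamma}\ell\big(W(x+\delta)+b+\zeta,\ y\big).$$

The usual adversarial risk is $\mathcal R_0$. The tolerance, similar to that of Ashtiani et al. (2023), lets us treat discontinuous losses. It is removed in both of our applications.

## 3 A Gaussian Proxy for Linear Representations

Call $\psi(z,y)$ a **test function** if it takes values in $[0,1]$ and is 1-Lipschitz in $z\in\mathbb R^k$.

**Theorem 3.1.** *Let $\mathcal K$ be a finite family of nonempty closed convex subsets of $K$, with $K\in\mathcal K$. There is an algorithm with sample size and running time $(d|\mathcal K|)^{\mathrm{poly}(k,R,P,\log q,1/\epsilon)}$ that either rejects, or returns a list $\mathcal V\subset K$ and the law of a Gaussian vector $x^\circ$ with $\mathbb E[x^\circ x^{\circ\top}]\preceq8PI$. It has the following properties.*

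*(a) If the marginal is $P$-admissible, then with probability at least $1-\epsilon$ it does not reject and $\mathrm{Cov}(x^\circ)\succeq\frac12\mathrm{Cov}(x)$.*

*(b) Fix any $\mathcal D$ and any $W\in K$. With probability at least $1-\epsilon$, either it rejects, or some $V\in\mathcal V$ satisfies*
$$\big|\mathbb E\psi(Wx,y)-\mathbb E\psi\big(Vx+(W-V)x^\circ,\ y\big)\big|\le\epsilon\quad\text{for every test function }\psi, \tag{1}$$
$$\mathrm{dist}(V,K')\le\epsilon\quad\text{for every }K'\in\mathcal K\text{ that contains }W. \tag{2}$$
*Here $x^\circ$ is independent of $(x,y)$.*

A net of $K$ can have size exponential in $d$, so $V$ is in general far from $W$. The theorem says that their difference contributes only independent noise. Such noise is a random intercept, and the best fixed intercept does at least as well.

Condition (2) says that $V$ nearly satisfies every listed constraint that $W$ satisfies, although we do not know which ones these are. We use it to make $V$ as robust as $W$.

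## 4 A Two-Stage Learner for Attacks in General Norms

### 4.1 General Losses

Let $\mathcal L$ be a finite family of losses. Put $\epsilon':=\epsilon\gamma/(16R(1+r))$. Let $\mathcal K$ consist of $K$ and the nonempty sets
$$K_{c,t}:=\{W\in K:\ \|W^\top c\|_\star\le t\},$$
where $c$ runs over an $\epsilon'$-net of the unit sphere of $\mathbb R^k$ and $t\in\epsilon'\mathbb Z\cap[0,rR+1]$.

> **Algorithm 1 (Two-stage learner).**
>
> **Stage 1.** Apply Theorem 3.1 with this family and accuracy $\epsilon'$, and reject if it rejects. Let $\mathcal B$ be a $\gamma/4$-net of the ball of radius $R+R\sqrt{32P/\epsilon'}$ in $\mathbb R^k$.
>
> **Stage 2.** On a fresh sample, return the triple in $\mathcal L\times\mathcal V\times\mathcal B$ with the smallest empirical adversarial risk.

**Theorem 4.1.** *Algorithm 1 is a tester-learner for $P$-admissible marginals. Its output has $\widehat W\in K$ and satisfies*
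$$\mathcal R_0(\widehat\ell,\widehat W,\widehat b)\le\inf_{\ell\in\mathcal L,\ W\in K,\ |b|\le R}\mathcal R_\gamma(\ell,W,b)+\epsilon .$$
*It uses $|\mathcal L|\log(2|\mathcal L|)\cdot d^{\mathrm{poly}(k,R,P,r,\log q,1/\gamma,1/\epsilon)}$ samples, operations and evaluations of the adversarial loss.*

Some attack sets have a large Euclidean radius, such as an $\ell_\infty$ ball of constant size. It is then enough to bound how far the attacker can move the competitor's hidden units.

**Proposition 4.2.** *Let $B$ have any Euclidean radius, and let $r\ge0$ now be a free parameter. Theorem 4.1 holds for a variant of Algorithm 1 if the infimum is restricted to those $W$ with $\max_{\delta\in B}|W\delta|\le r$. The cost is multiplied by $\exp((1/\epsilon')^{O(k)})$, which does not depend on $d$.*

### 4.2 Lipschitz Losses and Neural Networks

If $\ell$ is $L$-Lipschitz in $z$, then $\mathcal R_\gamma\le\mathcal R_0+L\gamma$. Taking $\gamma=\epsilon/L$ gives the next statement.

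**Corollary 4.3.** *If every loss in $\mathcal L$ is $L$-Lipschitz with $L\ge1$, Algorithm 1 achieves $\inf\mathcal R_0+2\epsilon$. The exponent of $d$ is $\mathrm{poly}(k,R,P,r,L,\log q,1/\epsilon)$.*

This covers networks of any depth with $k$ first-layer units and a bounded Lipschitz loss. One takes $\mathcal L$ to be a net over the parameters of the upper layers. The output is a network with the same architecture, although its first-layer bias may exceed $R$ in norm.

### 4.3 Functions of Halfspaces

Consider classifiers $x\mapsto\phi(\mathbf 1[w_1\cdot x+b_1\ge0],\dots,\mathbf 1[w_k\cdot x+b_k\ge0])$ with unrestricted $w_i$ and $b_i$, under the zero-one loss.

Call a marginal *nearly isotropic* if $0.9I\preceq\mathrm{Cov}(x)\preceq\mathbb E[xx^\top]\preceq1.1I$. An affine map estimated from $\mathrm{poly}(d/\epsilon)$ samples puts any full-dimensional log-concave law in this position. Our classes are invariant under such maps, so this normalization loses no generality. The radius $r$ is measured after the map.

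**Theorem 4.4.** *For the family of all nearly isotropic log-concave marginals, there are proper tester-learners with the following guarantees.*

*(i) For functions of $k$ halfspaces, the error is at most $\mathrm{OPT}+\epsilon$ and the running time is $d^{\mathrm{poly}(k/\epsilon)}$. The function $\phi$ may be prescribed, or may range over all Boolean functions.*

*(ii) For intersections of $k$ halfspaces and any attack set $B$, the adversarial error is within $\epsilon$ of the best in the class. The running time is $d^{\mathrm{poly}(k,r,1/\epsilon)}$.*

**Remark.** Soundness requires testing that no thin slab has large mass. Certifying this beyond Gaussian marginals is a problem in its own right (Bakshi et al., 2024). Theorem 3.1 with $k=1$ reduces it to checking the listed directions, which gives a randomized test that accepts every nearly isotropic log-concave law.

## 5 Computing the List

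Divide $x$ by $\sqrt{8P}$, and multiply all matrices and $R$ by the same factor. An admissible marginal then has Poincaré constant at most $1/8$ and second moment matrix at most $I/8$. With this new $R$, set
$$\lambda:=\frac{64k^{3/2}}{\epsilon},\qquad \tau:=\frac{\epsilon}{150\lambda},\qquad E_0:=\exp\big(2R\sqrt k\,\lambda+2R^2\lambda^2\big).$$
Let $m$ be the least even integer with $2^m\ge8kE_0/\epsilon$. Let $p$ be the least power of two with $2^p\ge q(4R\sqrt k\,\epsilon^{-3/2})^k/\epsilon$. Finally, set
$$\rho:=\frac{\tau}{4pR},\qquad\eta:=\frac{\rho^7}{17\sqrt k}.$$
The quantities $m$, $p$, $1/\rho$ and $1/\eta$ are polynomial in the parameters of Theorem 3.1.

We add independent $N(0,\sigma_0^2I)$ noise to each sampled input, with $\sigma_0:=\epsilon/(3R)$. Write $\widehat{\mathbb E}$ for the empirical expectation over the noisy sample. We reject unless
$$\widehat{\mathbb E}[xx^\top]\preceq I\quad\text{and}\quad\widehat{\mathrm{Var}}f\le\widehat{\mathbb E}|\nabla f|^2\ \text{ for all polynomials }f\text{ of degree at most }mp. \tag{3}$$
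Each condition says that an explicit matrix is positive semidefinite. For the rest of this section, assume (3). Let $x^\circ$ be Gaussian with the empirical mean and covariance.

### 5.1 Two Families of Tensors

Put $\Phi(\theta):=\widehat{\mathbb E}e^{\theta\cdot x}$. Define symmetric tensors by the power series
$$\log\Phi(\theta)=\sum_{j\ge1}\kappa_j[\theta^j],\qquad \frac{e^{\theta\cdot x}}{\Phi(\theta)}=\sum_{j\ge0}A_j(x)[\theta^j].$$
These are the cumulants and the Appell polynomials, each divided by $j!$.

Tile $\mathbb R^k$ by half-open cubes of diameter $\epsilon$. A **cell** of a matrix $V$ is an event $C=\{Vx\in\text{a given cube},\ y=\text{a given label}\}$. It is **heavy** if its empirical probability is at least $2^{-p}$. For a heavy cell, put $S_{C,j}:=\widehat{\mathbb E}[A_j(x)\mid C]$.

The tensors $\kappa_j$ with $j\ge3$ detect directions that are not Gaussian. The tensors $S_{C,j}$ detect directions that depend on $(Vx,y)$.

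**Lemma 5.1.** *We have $\|\kappa_j\|_\flat\le1$ for $3\le j\le m$. We also have $|S_{C,j}|\le(2p)^j$ for $1\le j\le m$ and every heavy cell $C$.*

Let $\mathcal T(V)$ consist of $\kappa_3,\dots,\kappa_m$ and the symmetrizations of $\big(S_{C,j}/(2p)^j\big)^{\otimes3}$, for heavy cells $C$ of $V$ and $1\le j\le m$. It has at most $2m2^p$ members. Each has order between $3$ and $3m$, and satisfies $\|T\|_\flat\le1$.

Call $V$ **regular for $W$** if
$$|T[u^j]|\le(\tau/2p)^j$$
for every $T\in\mathcal T(V)$, where $j$ is the order of $T$, and every $u=(W-V)^\top c$ with $|c|=1$.

**Lemma 5.2.** *If $V,W\in K$ and $V$ is regular for $W$, then (1) holds for the empirical distribution, with $5\epsilon$ in place of $\epsilon$.*

### 5.2 Decoding a Direction from a Tensor

If $V$ is not regular, some known tensor has value at least $\rho^j$ in an unknown unit direction. This value is exponentially small in the order $j$. The next lemma nevertheless recovers a correlation that is polynomial in $\rho$, whatever the order. This is the step that removes the exponential from the exponent.

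> **Algorithm 2 (Decoder).** The input is a symmetric tensor $T$ of order $j\ge3$.
>
> 1. Set $\sigma:=\rho^6/(64j^{3/2}\sqrt{\log d})$.
> 2. Draw $i$ uniformly from $\{1,\dots,j-2\}$, and draw independent $h_1,\dots,h_i\sim N(0,\sigma^2I)$.
> 3. View $T[h_1,\dots,h_i]$ as a $d\times d^{j-i-1}$ matrix. Return one of its $d$ left singular vectors, chosen uniformly.

**Lemma 5.3.** *Suppose $\|T\|_\flat\le1$, $|u|=1$ and $|T[u^j]|\ge\rho^j$. The output $a$ of Algorithm 2 satisfies $|a\cdot u|\ge\rho^6/17$ with probability at least $d^{-C_0j^4\rho^{-12}}$, where $C_0$ is an absolute constant.*

### 5.3 A Projected Random Walk

Set $N:=\lceil4R^2/\eta^2\rceil+1$ and $\pi_0:=d^{-C_0(3m)^4\rho^{-12}}/(8km2^p|\mathcal K|)$.

> **Algorithm 3 (List).** Repeat the following $\lceil\pi_0^{-N}\log(1/\epsilon)\rceil$ times. Start at any $V\in K$ and make $N$ moves. Choose each move from these two by a fair coin.
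>
> - Project $V$ onto a uniformly chosen member of $\mathcal K$.
> - Run Algorithm 2 on a uniformly chosen member of $\mathcal T(V)$, obtaining $a$. Draw $v$ uniformly from the $2k$ signed coordinate vectors of $\mathbb R^k$. Replace $V$ by the projection of $V+\eta va^\top$ onto $K$.
>
> Return all visited matrices.

If $V$ is not regular or violates (2), the next move brings it closer to $W$ with probability at least $\pi_0$. This can happen fewer than $N$ times in a row, so some run visits a matrix with both properties.

## 6 Concluding Remarks

A Poincaré inequality suffices for proper and robust agnostic learning of multi-index models with Lipschitz losses, in time $d^{\mathrm{poly}(k/\epsilon)}$. For log-concave marginals, the result extends to the zero-one loss for functions of halfspaces. The assumptions that the algorithm uses can be checked on the sample.

The polynomial in the exponent has large degree, and we have not optimized it. For Gaussian inputs without attacks, the algorithm of Tikhonov and Vasilyan (2026) is faster. We do not determine whether its exponent can be matched for all $k$ and all log-concave marginals.

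# Supplementary Material

## A Proofs of the Results of Section 5

### A.1 Proof of Lemma 5.1: Dimension-Free Bounds on the Tensors

All $L^s$ norms in this proof refer to the empirical distribution.

**Step 1: Higher moments.** Let $F$ be a vector-valued polynomial of degree at most $m$, and let $s\in\{2,4,\dots,p/2\}$. Apply (3) to the entries of $F^{\otimes s}$. Since $|\nabla F^{\otimes s}|\le s|F|^{s-1}|\nabla F|$, Hölder's inequality gives
$$\|F\|_{2s}^{2s}\le\|F\|_s^{2s}+s^2\|F\|_{2s}^{2s-2}\|\nabla F\|_{2s}^2 .$$
As $\|F\|_s\le\|F\|_{2s}$, it follows that
$$\|F\|_{2s}^2\le\|F\|_s^2+s^2\|\nabla F\|_{2s}^2. \tag{4}$$
If $F$ has mean zero, (3) gives $\|F\|_2\le\|\nabla F\|_2$. Summing (4) over $s$ then gives $\|F\|_p\le p\|\nabla F\|_p$.

**Step 2: Appell polynomials.** The generating function shows that $A_0=1$ and that $\widehat{\mathbb E}A_j=0$ for $j\ge1$.

Let $T$ be symmetric of order $j\le m$, and put $f(x):=\langle A_j(x),T\rangle$. Then $\nabla^if$ is the contraction of $T$ with $A_{j-i}(x)$. For $T=\theta^{\otimes j}$, this follows by differentiating the generating function in $x$. The general case follows by linearity.

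Thus $\nabla^if$ has mean zero for $i<j$, and $\nabla^jf=T$. Applying Step 1 $j$ times yields
$$\|\langle A_j,T\rangle\|_2\le|T|,\qquad\|\langle A_j,T\rangle\|_p\le p^j|T|. \tag{5}$$
For a heavy cell $C$, Hölder's inequality gives
$$\langle S_{C,j},T\rangle\le\widehat{\mathbb P}(C)^{-1/p}p^j|T|\le2p^j|T|.$$
Taking $T=S_{C,j}$ proves the second claim.

**Step 3: Cumulants.** For $1\le s,t\le m$, view $N_{s,t}:=\widehat{\mathbb E}[A_s\otimes A_t]$ as a $d^s\times d^t$ matrix. By (5) and Cauchy–Schwarz, $\|N_{s,t}\|_{op}\le1$. With the same definition for all $s,t\ge1$,
$$\frac{\Phi(\theta+\theta')}{\Phi(\theta)\Phi(\theta')}=1+\sum_{s,t\ge1}\langle\theta^{\otimes s},N_{s,t}\,\theta'^{\otimes t}\rangle .$$
Take logarithms and compare the terms of bidegree $(s,t)$, where $s+t\le m$. As bilinear forms on pairs of symmetric tensors,
$$\binom{s+t}{s}\kappa_{s+t}=\sum_{n\ge1}\frac{(-1)^{n-1}}n\sum_{\substack{s_1+\dots+s_n=s\\t_1+\dots+t_n=t}}N_{s_1,t_1}\otimes\dots\otimes N_{s_n,t_n},$$
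where all $s_i,t_i\ge1$. Each Kronecker product has operator norm at most 1. The number of terms is
$$\sum_n\binom{s-1}{n-1}\binom{t-1}{n-1}=\binom{s+t-2}{s-1}\le\binom{s+t}s.$$
Since $\kappa_{s+t}$ is symmetric, its operator norm as a $d^s\times d^t$ matrix is attained on symmetric tensors. That norm is therefore at most 1. ∎

### A.2 Proof of Lemma 5.2: A Regular Residual Is Gaussian Noise

We first prove a moment comparison whose dependence on $k$ is polynomial.

**Lemma A.1.** *Let $Z$ be a bounded random vector in $\mathbb R^k$, and let $G$ be Gaussian with covariance at most $4R^2I$. Write $\mathbb Ee^{c\cdot Z}/\mathbb Ee^{c\cdot G}=\sum_{j\ge0}H_j[c^j]$ with symmetric tensors $H_j$. Suppose that $|H_j[c^j]|\le(6\tau)^j$ whenever $|c|=1$ and $1\le j\le m$. Then $|\mathbb E\psi(Z)-\mathbb E\psi(G)|\le\epsilon$ for every 1-Lipschitz $\psi:\mathbb R^k\to[0,1]$.*

*Proof.* Translating both vectors does not change the $H_j$, so assume $\mathbb EG=0$. Gaussian concentration gives $\mathbb Ee^{\lambda|G|}\le E_0$. Hence
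$$\mathbb E|G|^n/n!\le\lambda^{-n}E_0\qquad(n\ge0). \tag{6}$$

*Smoothing.* Let $\Omega:=32\sqrt k/\epsilon$. Consider the probability density on $\mathbb R$ proportional to $(\sin(\Omega t/4)/t)^4$. It has second moment $12/\Omega^2$, and its Fourier transform is supported in $[-\Omega,\Omega]$. Convolve $\psi$ with this density in every coordinate, obtaining $\psi_1$. Then $|\psi_1-\psi|\le\sqrt{12k}/\Omega\le\epsilon/8$.

Bernstein's inequality states that $\|f'\|_\infty\le\Omega\|f\|_\infty$ for a bounded function with spectrum in $[-\Omega,\Omega]$. Applying it in each coordinate gives $|\nabla^j\psi_1|\le\Lambda^j$, where $\Lambda:=\Omega\sqrt k$. Note that $\lambda=2\Lambda\sqrt k$.

Let $f$ be the Taylor polynomial of $\psi_1$ at $0$ of degree $m-1$. For $0\le j<m$,
$$|\nabla^jf(z)-\nabla^j\psi_1(z)|\le\Lambda^m|z|^{m-j}/(m-j)!. \tag{7}$$

*Remainder under $G$.* By (6) and (7),
$$\mathbb E|\nabla^jf(G)-\nabla^j\psi_1(G)|\le(2\Lambda)^j2^{-m}E_0\le(2\Lambda)^j\epsilon/8 .$$
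In particular, $|\mathbb Ef(G)-\mathbb E\psi_1(G)|\le\epsilon/8$, and $|\mathbb E\nabla^jf(G)|\le(2\Lambda)^j$ for $j\ge1$.

*Remainder under $Z$.* For each coordinate $Z_i$, the definition of the $H_j$ and (6) give
$$\frac{\mathbb EZ_i^m}{m!}\le\sum_{j=0}^m(6\tau)^j\lambda^{-(m-j)}E_0\le2\lambda^{-m}E_0 .$$
Since $m$ is even, $|Z|^m\le k^{m/2}\sum_iZ_i^m$. By (7),
$$|\mathbb Ef(Z)-\mathbb E\psi_1(Z)|\le2k2^{-m}E_0\le\epsilon/4.$$

*Main term.* Every polynomial $f$ of degree less than $m$ satisfies
$$\mathbb Ef(Z)=\sum_{j<m}\langle H_j,\mathbb E\nabla^jf(G)\rangle .$$
Indeed, for $f(z)=(c\cdot z)^n/n!$ this is the degree-$n$ part of the definition of the $H_j$, and such powers span the polynomials.

By polarization, each entry of $H_j$ has absolute value at most $(j^j/j!)(6\tau)^j\le(6e\tau)^j$. So $|H_j|\le(6e\tau\sqrt k)^j$, and
$$|\mathbb Ef(Z)-\mathbb Ef(G)|\le\sum_{j\ge1}(6e\tau\lambda)^j\le\sum_{j\ge1}(\epsilon/8)^j\le\epsilon/4 .$$
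The two smoothing errors, the two remainders and the main term sum to at most $7\epsilon/8$. ∎

*Proof of Lemma 5.2.* For any $V\in K$, (3) gives $\widehat{\mathbb E}|Vx|^2\le R^2$. Hence $|Vx|>R/\sqrt\epsilon$ has empirical probability at most $\epsilon$. At most $(4R\sqrt k\,\epsilon^{-3/2})^k$ cubes meet the ball of that radius. By the choice of $p$,
$$\text{the cells of }V\text{ that are not heavy have total empirical mass at most }2\epsilon. \tag{8}$$

Now let $V$ be regular for $W$, and fix a heavy cell $C$. Put $U:=W-V$ and $G:=Ux^\circ$. The covariance of $G$ is at most $4R^2I$. Let $Z$ have the empirical law of $Ux$ conditioned on $C$.

Take $|c|=1$ and put $u:=U^\top c$. The first two cumulants of $x^\circ$ equal the empirical ones, so
$$\frac{\mathbb Ee^{tc\cdot Z}}{\mathbb Ee^{tc\cdot G}}=\Big(\sum_{j\ge0}S_{C,j}[u^j]t^j\Big)\exp\Big(\sum_{j\ge3}\kappa_j[u^j]t^j\Big).$$
Regularity gives $|S_{C,j}[u^j]|\le\tau^j$ for $1\le j\le m$, and $|\kappa_j[u^j]|\le\tau^j$ for $3\le j\le m$. Up to order $m$, the coefficients on the right are therefore dominated in absolute value by those of
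$$\frac1{1-\tau t}\exp\Big(\frac{\tau^3t^3}{1-\tau t}\Big).$$
This series has nonnegative coefficients, and its value at $t=1/(2\tau)$ is $2e^{1/4}<3$. For $j\ge1$, its $j$th coefficient is thus at most $3(2\tau)^j\le(6\tau)^j$. So Lemma A.1 applies.

Let $z_C$ be a point of the cube of $C$, and let $y_C$ be its label. Consecutive quantities in the following list differ by at most $\epsilon$:
$$\widehat{\mathbb E}[\psi(Wx,y)\mid C],\quad\mathbb E\psi(z_C+Z,y_C),\quad\mathbb E\psi(z_C+G,y_C),\quad\widehat{\mathbb E}[\mathbb E_G\psi(Vx+G,y)\mid C].$$
Average over the heavy cells and use (8). ∎

### A.3 Proof of Lemma 5.3: Analysis of the Decoder

We use the following bound (Tropp, 2015, Theorem 4.1.1). For fixed $d_1\times d_2$ matrices $M_l$ and independent standard Gaussians $g_l$,
$$\mathbb E\Big\|\sum_lg_lM_l\Big\|_{op}\le\sqrt{2v\log(d_1+d_2)},\qquad v:=\max\Big\{\Big\|\sum_lM_lM_l^\top\Big\|_{op},\Big\|\sum_lM_l^\top M_l\Big\|_{op}\Big\}.$$
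Put $\beta:=\rho^3$ and $\Theta:=2\sqrt{j\log d}\ge1$. Then $\sigma=\beta^2/(32j\Theta)$.

**Step 1: One random contraction.** Let $T'$ be symmetric of order $j'$ with $3\le j'\le j$, and let $g\sim N(0,I)$. Place the matrices that define $\|T'[g]\|_\flat$ along a block diagonal. The result is a Gaussian series with $d_1+d_2\le2jd^j\le d^{2j}$.

In each block, both sums in the definition of $v$ are Gram matrices of one of the matrices that define $\|T'\|_\flat$. So $v\le\|T'\|_\flat^2$, and
$$\mathbb E\|T'[g]\|_\flat\le\Theta\|T'\|_\flat. \tag{9}$$

**Step 2: Choice of $i$.** Put $F_0:=1$ and $F_l:=|T[u^l]|$ for $1\le l\le j-1$. We have $F_1\le\|T\|_\flat\le1$. Since $j\ge3$, we also have $F_{j-1}\ge\rho^j\ge\beta^{j-2}$. Therefore
$$F_{j-1}\beta^{-(j-1)}\ge\beta^{-1}\ge\max\{F_0,F_1\beta^{-1}\}.$$
So the maximum of $F_l\beta^{-l}$ over $0\le l\le j-1$ is attained at some $l=i+1$ with $1\le i\le j-2$. Fix this $i$, and put $F:=F_{i+1}>0$. Then
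$$F_{i-n}\le F\beta^{-(n+1)}\qquad(0\le n\le i). \tag{10}$$
Let $M$ be $T[u^i]$ viewed as a $d\times d^{j-i-1}$ matrix. It satisfies $|M|\le F/\beta$ and $|M^\top u|=F$.

**Step 3: Shifted Gaussians.** Suppose for now that $h_l=u+\sigma g_l$, with independent $g_l\sim N(0,I)$. Let $\widehat M$ be the matrix of $T[h_1,\dots,h_i]$, and expand $\widehat M-M$ by multilinearity.

A term with $n<i$ Gaussian factors has expected squared Frobenius norm $\sigma^{2n}F_{i-n}^2$. The term with $i$ Gaussian factors has expected operator norm at most $(\sigma\Theta)^i$. This follows from $i$ applications of (9), which are allowed because $i\le j-2$. By (10),
$$\mathbb E\|\widehat M-M\|_{op}\le\sum_{n=1}^i\binom in(\sigma\Theta)^nF_{i-n}\le\frac F\beta\Big[\Big(1+\frac{\beta}{32j}\Big)^i-1\Big]\le\frac F{16}.$$
Thus $\|\widehat M-M\|_{op}\le F/8$ with probability at least $1/2$. Assume that this event holds.

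Let $n_0:=\lceil16/\beta^2\rceil$, and let $\Pi$ project onto the top $\min\{n_0,d\}$ left singular vectors of $\widehat M$. By Weyl's inequality, every remaining singular value is at most $|M|/\sqrt{n_0}+F/8\le3F/8$. Also $\|\widehat M\|_{op}\le2F/\beta$. Hence
$$\frac{7F}8\le|\widehat M^\top u|\le\frac{2F}\beta|\Pi u|+\frac{3F}8,$$
and so $|\Pi u|\ge\beta/4$. Since $n_0\le17/\beta^2$, some left singular vector $a$ satisfies
$$|a\cdot u|\ge\frac{\beta}{4\sqrt{n_0}}\ge\frac{\beta^2}{17}.$$

**Step 4: Removing the shift.** Let $\mathcal E$ be the event that such a singular vector exists. Under the shifted law of $(h_1,\dots,h_i)$, it has probability at least $1/2$. The likelihood ratio of the shifted law to the centered law has second moment $e^{i/\sigma^2}$ under the centered law.

By Cauchy–Schwarz, $\mathcal E$ has probability at least $\frac14e^{-i/\sigma^2}$ under the centered law, which is the one the algorithm uses. The algorithm picks the right $i$ and the right singular vector with probability at least $1/(jd)$. Since $\sigma^{-2}=4096j^3\rho^{-12}\log d$, the lemma follows. ∎

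## B Proof of Theorem 3.1: The Gaussian Proxy

We work in the normalization of Section 5. Undoing it only shrinks distances between matrices. We prove the theorem with $18\epsilon$ in place of $\epsilon$, which suffices after rescaling $\epsilon$. Let $\tilde x$ denote a noisy input, and let $n$ be the sample size.

**Step 1: Completeness.** Suppose the marginal is admissible. Poincaré constants are subadditive under convolution. So $\tilde x$ has Poincaré constant at most $1/4$, and its second moment matrix is at most $I/4$. The Poincaré inequality also implies that all its moments are finite.

Put $D:=mp$, and take norms under the law of $\tilde x$. The argument for (4) gives $\|F\|_4^2\le\|F\|_2^2+4\|\nabla F\|_4^2$ for every vector-valued polynomial $F$. If $\deg F\le D$, a Hermite expansion in the added noise gives $\|\nabla F\|_2^2\le D\sigma_0^{-2}\|F\|_2^2$. Iterating, every polynomial $f$ of degree at most $D$ satisfies
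$$\|f\|_4^2\le H\|f\|_2^2,\qquad H:=\sum_{j=0}^D(4D/\sigma_0^2)^j .$$

Take an orthonormal basis of these polynomials, and let $\Gamma$ be its empirical Gram matrix. The basis has at most $(d+1)^D$ members, so $\mathbb E|\Gamma-I|^2\le(d+1)^{2D}H^2/n$. If $n\ge4(d+1)^{2D}H^2/\epsilon$, then with probability at least $1-\epsilon$,
$$\tfrac12\mathbb Ef^2\le\widehat{\mathbb E}f^2\le\tfrac32\mathbb Ef^2\qquad\text{whenever }\deg f\le D.$$
On this event,
$$\widehat{\mathrm{Var}}f\le\tfrac32\mathrm{Var}f\le\tfrac38\mathbb E|\nabla f|^2\le\tfrac34\widehat{\mathbb E}|\nabla f|^2 .$$
Applying the two-sided bound to affine functions gives the first condition of (3), and also $\mathrm{Cov}(x^\circ)\succeq\frac12\mathrm{Cov}(x)$. This proves (a).

**Step 2: The walk.** Now let $\mathcal D$ be arbitrary. Fix $W\in K$ and a sample that passes (3). Call $V$ *good* if it is regular for $W$ and satisfies (2).

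We claim that from any $V\in K$ that is not good, one move decreases $|W-V|^2$ by at least $\eta^2$ with probability at least $\pi_0$.

Suppose first that (2) fails for some $K'$. Since $W\in K'$ and $K'$ is convex, projecting onto $K'$ decreases $|W-V|^2$ by at least $\mathrm{dist}(V,K')^2>\epsilon^2\ge\eta^2$. This move is chosen with probability $1/(2|\mathcal K|)\ge\pi_0$.

Otherwise $V$ is not regular. Put $U:=W-V$. There are $T\in\mathcal T(V)$ of some order $j$, and $u=U^\top c$ with $|c|=1$, such that $|T[u^j]|>(\tau/2p)^j$. As $|T[u^j]|\le|u|^j$, we get $|u|>\tau/2p\ge\rho$. As $|u|\le2R$, the unit vector $u/|u|$ meets the hypothesis of Lemma 5.3.

When the decoder succeeds on $T$, we have $|c\cdot Ua|=|a\cdot u|\ge\rho^7/17$. So some signed coordinate vector $v$ has $v\cdot Ua\ge\eta$. For this $v$,
$$|U-\eta va^\top|^2=|U|^2-2\eta\,v\cdot Ua+\eta^2\le|U|^2-\eta^2 .$$
Projection onto $K$ does not increase the distance to $W$. The coin, the tensor, the decoder and $v$ are all favorable with probability at least $\pi_0$. This proves the claim.

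Initially $|W-V|^2\le4R^2$, so $N$ consecutive decreases are impossible. Each run therefore visits a good matrix with probability at least $\pi_0^N$. The full list contains a good $V$ with probability at least $1-\epsilon$. By Lemma 5.2, this $V$ satisfies (1) on the sample, with error $5\epsilon$.

**Step 3: From the sample to the population.** Every cell of every matrix is an intersection of $2k$ halfspaces and one label constraint. These events form a class of VC dimension $O(dk\log2k)$. Take $n$ larger than a suitable constant times $4^p\epsilon^{-2}(dk\log2k+\log(1/\epsilon))$. Then with probability at least $1-\epsilon$, the empirical and true probabilities of every cell differ by at most $\epsilon2^{-p}$. This holds for any distribution.

On that event, fix any $V'\in K$. It has at most $2^p$ heavy cells, so their probabilities deviate by at most $\epsilon$ in total. By (8), the other cells have empirical mass at most $2\epsilon$, and hence true mass at most $3\epsilon$. A test function varies by at most $\epsilon$ on each cell. Therefore
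$$|\widehat{\mathbb E}\psi(V'x,y)-\mathbb E\psi(V'\tilde x,y)|\le6\epsilon$$
for all test functions $\psi$. Replacing $\tilde x$ by $x$ in the population term costs at most $\sigma_0R=\epsilon/3$.

Apply this to $W$ with $\psi$, and to $V$ with the test function $(z,y)\mapsto\mathbb E\psi(z+(W-V)x^\circ,y)$. The total error in (1) is at most $5\epsilon+12\epsilon+2\epsilon/3\le18\epsilon$. The failure probability is at most $2\epsilon$. This proves (b).

Finally, $n$, the number of tensor entries and the number of runs are all bounded by $(d|\mathcal K|)^{\mathrm{poly}(k,R,P,\log q,1/\epsilon)}$. The tensors are computed from empirical moments by arithmetic on truncated power series. ∎

## C Proofs of the Results of Section 4

### C.1 Proof of Theorem 4.1: General Losses and Norms

Completeness is Theorem 3.1(a). For soundness, fix $(\ell,W,b)$ within $\epsilon/4$ of the infimum. Except with probability $\epsilon'$, the algorithm either rejects or lists a matrix $V$ satisfying (1) and (2) with accuracy $\epsilon'$. Assume the latter.

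**Step 1: $V$ is as robust as $W$.** For a net point $c$, let $t$ be the least grid value with $t\ge\|W^\top c\|_\star$. Then $W\in K_{c,t}$. Since $\|\cdot\|_\star\le r|\cdot|$, condition (2) gives
$$\|V^\top c\|_\star\le\|W^\top c\|_\star+(1+r)\epsilon'.$$
Both dual norms are $rR$-Lipschitz in $c$. So every unit vector $c$ satisfies
$$\|V^\top c\|_\star\le\|W^\top c\|_\star+(1+3rR)\epsilon'\le\|W^\top c\|_\star+\gamma/4 .$$
These dual norms are the support functions of the compact convex sets $VB$ and $WB$. Hence
$$VB\subset WB+\{|\zeta|\le\gamma/4\}. \tag{11}$$

**Step 2: A Lipschitz surrogate.** Define
$$\ell_s(z,y):=\sup_{\delta\in B,\,|\zeta|\le s}\ell(z+W\delta+\zeta,y),\qquad\psi(z,y):=\sup_{z'}\Big(\ell_{\gamma/2}(z',y)-\frac2\gamma|z-z'|\Big).$$
The function $\psi$ is $(2/\gamma)$-Lipschitz in $z$. It satisfies $\ell_{\gamma/2}\le\psi\le\ell_\gamma$, because points with $|z-z'|>\gamma/2$ contribute negative values to the supremum.

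Put $G:=(W-V)x^\circ$ and $J(g):=\mathbb E\psi(Vx+b+g,y)\in[0,1]$. By (1),
$$\mathbb EJ(G)\le\mathcal R_\gamma(\ell,W,b)+2\epsilon'/\gamma .$$

**Step 3: Fixing the intercept.** We have $\mathbb E|G|^2\le32PR^2$. So $G$ lies in the ball of radius $R\sqrt{32P/\epsilon'}$ with probability at least $1-\epsilon'$. A minimizer $g$ of $J$ on this ball therefore satisfies $J(g)\le\mathbb EJ(G)+\epsilon'$.

Choose $b'\in\mathcal B$ within $\gamma/4$ of $b+g$. By (11), for every $\delta\in B$,
$$\ell(V(x+\delta)+b',y)\le\ell_{\gamma/2}(Vx+b+g,y)\le\psi(Vx+b+g,y).$$
Thus
$$\mathcal R_0(\ell,V,b')\le J(g)\le\mathcal R_\gamma(\ell,W,b)+\epsilon/4.$$

**Step 4: Selection.** Use $O(\epsilon^{-2}\log(4|\mathcal L||\mathcal V||\mathcal B|/\epsilon))$ fresh samples. By Hoeffding's inequality, with probability at least $1-\epsilon/2$ all candidate risks are estimated within $\epsilon/4$. Stage 2 then loses at most $\epsilon/2$, which proves the guarantee.

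The logarithms of $|\mathcal K|$ and $|\mathcal B|$ are polynomial in the parameters. This gives the stated cost. ∎

### C.2 Proof of Proposition 4.2: Attacks of Any Radius

Enumerate all assignments $c\mapsto t_c\in\epsilon'\mathbb Z\cap[0,r+1]$ on the net. There are $\exp((1/\epsilon')^{O(k)})$ of them. For each assignment with $\bigcap_cK_{c,t_c}$ nonempty, apply Theorem 3.1 with this intersection as the only constraint set. Use the same sample and test in every run, and pool the lists.

Given a competitor $W$, consider the assignment that rounds each $\|W^\top c\|_\star$ up to the grid. Its constraint set contains $W$. Every $V$ in that set satisfies
$$\|V^\top c\|_\star\le\|W^\top c\|_\star+\epsilon'\le r+1$$
on the net. Let $s:=\max_{|c|=1}\|V^\top c\|_\star$. Then $s\le r+1+\epsilon's$, so $s\le2(r+1)$. It follows that every unit vector $c$ satisfies
$$\|V^\top c\|_\star\le\|W^\top c\|_\star+3(1+r)\epsilon'\le\|W^\top c\|_\star+\gamma/4 .$$
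This gives (11). Steps 2–4 of the previous proof apply unchanged. ∎

### C.3 Proof of Theorem 4.4: Functions of Halfspaces

Set $\gamma:=\epsilon/(100k)$ and $P:=1.1\max\{1,C_{\rm KLS}\}$. By Fact 2.1, every nearly isotropic log-concave marginal is $P$-admissible. We also use that a log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5).

**Step 1: A test for thin slabs.** Apply Theorem 3.1 with one row, with the unit ball as the only constraint set, and with accuracy $\gamma^2$. Reject if it rejects.

Draw a fresh sample of size $\mathrm{poly}(d/\gamma)$. By the VC bound, with probability at least $1-\gamma$ it estimates the mass of every slab within $\gamma$. Reject unless all of the following hold:

- $\mathrm{Cov}(x^\circ)\succeq0.4I$;
- the second moment matrix of the fresh sample is at most $2I$;
- for every listed $v$ with $|v|\ge1/2$, every interval of length $4\gamma$ has empirical mass at most $10\gamma$ under $v\cdot x$.

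A nearly isotropic log-concave marginal passes with probability at least $1-\gamma^2-2\gamma$. The first condition follows from Theorem 3.1(a). The second follows from Chebyshev's inequality and the bounded fourth moments. The third holds because $v\cdot x$ has density at most $2.2$.

**Step 2: What acceptance implies.** Let $\mathcal D$ be arbitrary. Fix a classifier in the class whose risk is at most $\mathrm{OPT}+\gamma$. Normalize its normals $w_1,\dots,w_k$ to unit length, representing a constant halfspace by $b_i=\pm\infty$.

Outside an event of probability $k\gamma^2+\gamma$, acceptance implies that the slab estimates are accurate and that each $w_i$ has a listed $v$ satisfying (1). Fix $i$ and this $v$. The variable $v\cdot x+(w_i-v)\cdot x^\circ$ gives mass at most $11\gamma$ to every interval of length $4\gamma$:

- If $|v|\ge1/2$, this follows from the test and the independence of $x^\circ$.
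- If $|v|<1/2$, the Gaussian term has variance at least $0.1$, so the sum has density at most $1.3$.

Take a $(1/\gamma)$-Lipschitz function that equals 1 on a given interval of length $2\gamma$ and vanishes outside the concentric interval of length $4\gamma$. Applying (1) to $\gamma$ times this function gives
$$\mathbb P(w_i\cdot x\in I)\le12\gamma\quad\text{for every interval }I\text{ of length }2\gamma. \tag{12}$$
The second moment test and the slab estimates also give $\mathbb P(|w_i\cdot x|\ge\gamma^{-1/2})\le3\gamma$.

**Step 3: Removing the tolerance.** Clip each $b_i$ to $[-b_0,b_0]$, where $b_0:=\gamma^{-1/2}+r$. If $|w_i\cdot x|<\gamma^{-1/2}$ for all $i$, clipping changes no prediction on $x+B$. So it increases the risk by at most $3k\gamma$. Let $(\ell,W,b)$ describe the clipped classifier.

In case (i), $B=\{0\}$. The tolerance matters only when some $|w_i\cdot x+b_i|\le\gamma$. By (12),
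$$\mathcal R_\gamma(\ell,W,b)\le\mathcal R_0(\ell,W,b)+12k\gamma.$$

In case (ii), replace $b$ by $b-\gamma\mathbf 1$, and consider the two labels separately.

- For a negative label, suppose $W(x+\delta)+b-\gamma\mathbf 1+\zeta\ge0$ coordinatewise, with $|\zeta|\le\gamma$. Then $W(x+\delta)+b\ge0$, so no new error is created.
- For a positive label, a new error requires $w_i\cdot x+b_i-\|w_i\|_\star\in[0,2\gamma)$ for some $i$.

By (12),
$$\mathcal R_\gamma(\ell,W,b-\gamma\mathbf 1)\le\mathcal R_0(\ell,W,b)+12k\gamma.$$

**Step 4: Learning.** Run Algorithm 1 with accuracy $\epsilon/2$, tolerance $\gamma$, $R:=\sqrt k(b_0+1)$ and $K:=\{|W|\le R\}$. By Theorem 4.1, the output belongs to the class and has risk at most
$$\mathrm{OPT}+\gamma+15k\gamma+\epsilon/2\le\mathrm{OPT}+\epsilon .$$
The total failure probability is at most $\epsilon$, for completeness and for soundness.

It remains to implement Stage 2. In case (i), the loss is evaluated directly. If $\phi$ is unrestricted, then $\log_2|\mathcal L|=2^k\le d^k$, so the sample size stays within the stated bound. For each candidate $(V,b)$, the best $\phi$ is found by a majority vote on each of the $2^k$ sign patterns, so $\mathcal L$ need not be enumerated.

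In case (ii), the adversarial loss of a positive example requires $k$ dual norms. That of a negative example requires one convex feasibility problem over $B$. This gives the stated running times. ∎
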